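# Learning Congestion Weights Without Experimenting: Minimax Bounds for a Non-Stationary Markovian Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stationary Markovian queue, the price gradient of throughput is a weighted sum of direct effects on joining, and the weights can be read off an unperturbed run (Li, Johari, Kuang and Wager, 2023). We ask how much of this survives without stationarity. We consider one server, a fixed finite capacity, exponential service at a known rate, and bounded joining rates that otherwise depend arbitrarily on time and queue length. When the direct effects are known, constant in time and not all zero, the minimax mean squared error for the gradient from one unperturbed run of length $T$ is $T^{-1}\exp(\Theta(\sqrt{\log T}))$. Dropping stationarity thus costs less than any power of $T$, but more than any power of $\log T$. With deterministic service, an example shows that consistent estimation can be impossible. As an application, we prove a central limit theorem, with no logarithmic loss, for user-level experiments with small price perturbations. It allows demand to fluctuate arbitrarily between positive bounds, provided the direct effects have moderate total variation.

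## 1 Introduction

A price change in a service system acts twice. It changes whether the current customer joins, and that decision changes the congestion that later customers face. The first effect is comparatively easy to measure. The second is the reason platforms run switchback experiments.

Li, Johari, Kuang and Wager (2023), henceforth LJKW, separate the two in a stationary birth–death queue. Their weighted direct effect (WDE) formula expresses the total effect through direct effects and the steady-state law of the queue length. Only the direct effects call for an experiment, since the weights can be estimated at rate $T^{-1/2}$ by watching the system. LJKW suggest this division of labor as a general approach to experimentation.

Their weights, however, come from detailed balance, which fails when demand moves. For non-stationary systems they apply the formula within windows, and prove consistency when demand is constant over stretches much longer than $\sqrt T$. If demand moves as quickly as the queue does, it is unclear whether passive data determine the weights at all. A weight compares the future after a customer joins with the future had she left. The latter depends on joining rates, at that very moment, in a state that the queue does not occupy.

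### 1.1 Overview of Main Results

We give the analyst the direct effects and one unperturbed path of the queue length. We keep the finite capacity and known exponential service rate of LJKW, and allow any bounded time dependence in the joining rates.

Theorem 1 constructs an estimator of the gradient with mean squared error at most $T^{-1}e^{C\sqrt{\log T}}$. It uses no smoothness, periodicity or replication. Instead, it treats unusually fast service completions as natural experiments.

Theorem 2 shows that this cannot be improved beyond the constant in the exponent. For any nonzero, time-constant direct effects, every estimator has worst-case mean squared error at least $T^{-1}e^{c\sqrt{\log T}}$. This holds even when only one joining rate is unknown and it takes just two known, nearby values. Theorem 3 shows that the service law matters: with deterministic service, the same problem can admit no consistent estimator.

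Theorem 4 returns to user-level experiments, where the direct effects are unknown. It gives a central limit theorem and a consistent variance estimator, restricting only the time variation of the direct effects. In the change-point model for which LJKW prove consistency, the limiting variance is the time average of their stationary WDE variances.

### 1.2 Literature Review

**Experiments under Temporal Interference.** Glynn et al. (2020) and Farias et al. (2022) study experiments on stationary Markov chains. Hu and Wager (2022) and Johari et al. (2025) allow arbitrary non-stationarity under mixing, using switchbacks and truncated policy gradients respectively. Their models are more general than ours. They rely on randomization to measure carryover, and their error bounds contain logarithmic factors. Lai and Wager (2026) estimate dynamic policy derivatives from observational data, using unconfounded variation in the treatment. In Theorems 1–3 the treatment never varies.

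**Inference and Sensitivity Analysis in Queues.** Inoue et al. (2020) and Bodas et al. (2023) estimate demand when balking is unobserved; the latter allow a parametric time-varying arrival rate. Our gradient formula is a time-inhomogeneous version of a standard perturbation identity (Cao and Chen, 1997). Differentiating by deleting a customer is the phantom method (Brémaud and Vázquez-Abad, 1992). Reweighting service times follows the likelihood ratio method (Glynn, 1990). We also borrow telescoping across scales from multilevel Monte Carlo (Giles, 2008), and the method of two fuzzy hypotheses (Tsybakov, 2009). The new ingredients are a way to delete a customer without knowing the arrival law, and a pair of priors showing what this must cost.

## 2 A Queueing Model with Time-Varying Demand

The queue length $X_t\in\{0,\dots,K\}$ starts at $X_0=0$. In state $k<K$ and at price $p$, customers join at rate $\lambda_k(t,p)$, a deterministic measurable function of time that may depend on $T$. In states $k\ge1$, departures occur at rate $\mu$. The analyst knows $K$, $\mu$ and an upper bound $B_1$ on the joining rates, and observes $(X_t)_{t\le T}$. Customers who balk are not recorded. The $i$-th join occurs at time $t_i$, from state $k_i$.

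**Assumption 1 (Bounded rates).** For all $k<K$, all $t$, and all prices in a fixed neighborhood of $p$, we have $0<B_0\le\lambda_k\le B_1$, where $B_0<B_1$. The first two price derivatives of $\lambda_k$ are bounded by $B_2$.

We write $\lambda_k(t)=\lambda_k(t,p)$ and call $\Delta_k(t)=\partial_p\log\lambda_k(t,p)$ the *direct effect*.

**Example 1 (Fluctuating traffic).** The emergency department simulator of LJKW has $\lambda_k(t,p)=C_t(2-p)/(k+1)$. Its direct effects equal $-1/(2-p)$, however erratic $C_t$ may be.

### 2.1 A representation of the policy gradient

Let $T_0$ be the total idle time. The expected number of departures per unit time is $V(p)=\mu-\mu\,\mathbb E[T_0]/T$. Write $\mathbb E_{t,x}$ for expectation given $X_t=x$, and set
$$\pi_k(t)=\mathbb P(X_t=k),\qquad H_x(t)=\mathbb E_{t,x}\int_t^T\mathbf 1\{X_r=0\}\,dr,\qquad w_k(t)=\mu\,\big(H_k(t)-H_{k+1}(t)\big).$$
The weight $w_k(t)$ is the expected number of extra departures caused by one extra join. As recalled in Appendix A.1,
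$$V'(p)=\theta(\lambda,\Delta):=\frac1T\sum_{k<K}\int_0^T\Delta_k(t)\,\pi_k(t)\lambda_k(t)\,w_k(t)\,dt.\tag{1}$$
In steady state, $\pi_k\lambda_kw_k=\mu\pi_0S_{k+1}$ with $S_k=\sum_{j\ge k}\pi_j$, and (1) becomes the WDE formula.

### 2.2 Fast services as natural experiments

A join from state $k$ lets us see a future that starts from $k+1$. To estimate $w_k$ we also need a future that starts from $k$. We nearly get one when a service ends just after the join. Since $\mu$ is known, these events can be reweighted.

The difficulty is the short period before that departure, during which $\lambda_k$ is hidden. We correct for it on each dyadic time scale. Each correction requires seeing another join, which creates another hidden period. Heuristically, the corrections that matter are indexed by sets of scales $2^{-j}$ whose product exceeds $T^{-1/2}$. These correspond to partitions of integers of order $\log T$, of which there are $\exp(\Theta(\sqrt{\log T}))$. The next section confirms this rate.

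## 3 Minimax Behavior without Experimentation

**Theorem 1 (Upper bound).** *Let $T\ge e^4$. There are a constant $C=C(K,\mu,B_1)$ and a rule, depending only on $(K,\mu,B_1,T)$, that gives each join a score $\hat w_i$ computed from the path on $[t_i,t_i+C\log T]\cap[0,T]$, with the following property. For all rates $0\le\lambda\le B_1$, all $k<K$, all $s\in[1,T]$, and every measurable $f:[0,T]\to[-1,1]$ vanishing outside an interval of length $s$,*
$$\mathbb E\Big[\Big(\sum_{i:k_i=k}f(t_i)\hat w_i-\int_0^Tf\,\pi_k\lambda_kw_k\,dt\Big)^2\Big]\le s\,e^{C\sqrt{\log T}}.\tag{2}$$
*In particular, if $\Delta$ is known, then $T^{-1}\sum_i\Delta_{k_i}(t_i)\hat w_i$ estimates $\theta(\lambda,\Delta)$ with mean squared error at most $K^2\|\Delta\|_\infty^2\,T^{-1}e^{C\sqrt{\log T}}$.*

For the lower bound, fix time-constant direct effects $\Delta\ne0$ and a state $k$ with $\Delta_k\ne0$. Fix constant rates $\lambda^0\in(B_0,B_1)^K$, and any $\alpha\in(0,1]$ with $(1+\alpha)\lambda^0_k<B_1$. Let $\mathcal L$ consist of the piecewise constant rates satisfying
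$$\lambda_k(t)\in\{\lambda_k^0,\,(1+\alpha)\lambda_k^0\},\qquad \lambda_x(t)=\lambda_x^0\quad(x\ne k).$$
At a nearby price $p'$, the rates can be taken to be $\lambda_x(t)e^{\Delta_x(p'-p)}$.

**Theorem 2 (Lower bound).** *There is $c>0$, not depending on $T$, such that for all large $T$ and every estimator $\hat\tau$ based on $(X_t)_{t\le T}$,*
$$\sup_{\lambda\in\mathcal L}\ \mathbb P_\lambda\Big(|\hat\tau-\theta(\lambda,\Delta)|\ge T^{-1/2}e^{c\sqrt{\log T}}\Big)\ge\frac13.$$
*The estimator may depend on $\Delta$, $\lambda^0$, $k$ and $\alpha$.*

Together, the two theorems give, for every $K\ge1$ and every constant $\Delta\ne0$,
$$\inf_{\hat\tau}\ \sup_{B_0\le\lambda\le B_1}\mathbb E_\lambda\big[(\hat\tau-\theta(\lambda,\Delta))^2\big]=T^{-1}\exp\big(\Theta(\sqrt{\log T})\big).$$

**Remark 1 (Scope).** We do not determine the constant in the exponent. The hard instances fluctuate on time scales as short as $\exp(-\Theta(\sqrt{\log T}))$, so smoothness assumptions may permit better rates.

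Theorem 1 allows the rates to vanish. The next example uses rates of the same kind and changes the service law.

**Theorem 3 (Deterministic service).** *Let $K=1$ and let every service take exactly one unit of time. Let the joining rate at price $p'$ be $\lambda(t)e^{p-p'}$, so that $\Delta=-1$ is known. For all estimators based on a run at price $p$, and along even integers $T$,*
$$\liminf_{T\to\infty}\ \sup_{0\le\lambda\le1}\mathbb P_\lambda\big(|\hat\tau-V'(p)|>1/60\big)\ge1/2.$$

## 4 Randomizing Prices at the User Level

We return to exponential service and let $\Delta$ be unknown. As in LJKW, each customer is independently offered $p+\zeta_T$ or $p-\zeta_T$ with equal probability. Let $\varepsilon_i\in\{\pm1\}$ be the sign offered to the $i$-th joiner.

Divide $[0,T]$ into $T/s$ windows of length $s$. Let $\mathcal J_{k,l}$ be the set of joins from state $k$ in window $l$, and let $N_{k,l}=|\mathcal J_{k,l}|$. Compute the scores of Theorem 1 from the path, ignoring prices, and put
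$$\hat\Delta_{k,l}=\frac{\sum_{i\in\mathcal J_{k,l}}\varepsilon_i}{\zeta_TN_{k,l}},\qquad \hat A_{k,l}=\sum_{i\in\mathcal J_{k,l}}\hat w_i,\qquad \hat\tau=\frac1T\sum_{k,l}\hat\Delta_{k,l}\hat A_{k,l},\qquad\hat\sigma^2=\frac1T\sum_{k,l}\frac{\hat A_{k,l}^2}{N_{k,l}}.$$
Empty cells are omitted. The estimates $\hat\Delta_{k,l}$ are those of LJKW; only the weights are new.

Let $A_{k,l}$ and $\bar N_{k,l}$ be the integrals of $\pi_k\lambda_kw_k$ and $\pi_k\lambda_k$ over window $l$, and set $\sigma_T^2=T^{-1}\sum_{k,l}A_{k,l}^2/\bar N_{k,l}$. Let $\mathcal V_T$ be the sum over $k$ of the total variation of $\Delta_k$ on $[0,T]$.

**Assumption 2 (Scaling).** As in LJKW, $\sqrt T\zeta_T\to\infty$ and $\sqrt T\zeta_T^2\to0$. In addition, $T^a\le s\le T$ for a fixed $a>0$, and $s\mathcal V_T\zeta_T/\sqrt T\to0$.

**Theorem 4 (Central limit theorem).** *Under Assumptions 1 and 2, $\sigma_T^2$ is bounded away from zero and infinity, $\hat\sigma^2-\sigma_T^2\to0$ in probability, and*
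$$\sqrt{T\zeta_T^2}\ \big(\hat\tau-V'(p)\big)\big/\hat\sigma\ \Rightarrow\ \mathcal N(0,1).$$

In Example 1 we have $\mathcal V_T=0$, so a single window suffices.

In the change-point model of LJKW (their Assumption 5), $\mathcal V_T=O(1)$, so $s\asymp\sqrt T$ is admissible. By Lemma 1(b) and (d) below, our estimand then differs from theirs by $O(1/T)$. Moreover, $\sigma_T^2$ tends to the duration-weighted average of their stationary variances $\mu\pi_0^2\sum_{k=1}^KS_k^2/\pi_k$.

## 5 Implications for Practice

When service is exponential at a known rate, an operator can convert direct effects into a total effect using only a queue-length log, with no model of traffic. The direct effects may come from any source, provided they apply to the period in the log. In an experiment, the kernel length then needs to track changes in price sensitivity, but not changes in traffic.

Two cautions apply. The approach replaces a stationarity assumption with reliance on the service law, and Theorem 3 shows that this reliance is real. Also, our scores are built to attain a rate. Their constants are large, and we make no claim about finite-sample performance.

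## 6 Proofs of Theorems 1–4

Constants $c,C>0$ depend only on fixed model parameters and may change from line to line. The lemmas and the proofs of the two propositions are in the appendix.

### 6.1 Proof of Theorem 1

Fix $m\ge1$ and $t_*\le T$. For $t\ge t_*-m$, define
$$R_t=\frac1m\int_{t\wedge t_*}^{t_*}\mathbf 1\{X_r=0\}\,dr,\qquad F(t,x)=\mathbb E_{t,x}[R_t]\in[0,1].$$
The key step estimates the future from state $k$ using a path that starts at $k+1$.

**Proposition 1.** *For $\beta\in(0,1/2]$, $\delta\in(0,1)$, $k<K$ and $t\in[t_*-m,t_*]$, there is a function $Z$ of the path on $[t,t_*]$ such that, simultaneously for all $0\le\lambda\le B_1$,*
$$|\mathbb E_{t,k+1}[Z]-F(t,k)|\le\delta,\qquad \mathbb E_{t,k+1}[Z^2]^{1/2}\le\delta^{-\beta}e^{C/\beta}.$$
*Here $C=C(K,\mu,B_1)$, and $Z$ is jointly measurable in the path, $t$ and $t_*$.*

Take $\delta=1/T$, $\beta=(\log T)^{-1/2}$, and $m=\lceil C\log T\rceil$ with $C$ large. For join $i$, let $Z_i$ be the statistic of Proposition 1 with $t=t_i$, $k=k_i$ and $t_*=(t_i+m)\wedge T$. Define
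$$\hat w_i=\mu m\,(Z_i-R_{t_i}).$$
Condition on the path up to $t_i$. By the strong Markov property and Lemma 1(a), the score has mean $w_{k_i}(t_i)+O(m/T)$ and $L^2$ norm at most $D=e^{C\sqrt{\log T}}$. Joins from state $k$ have mean intensity $\pi_k\lambda_k$, so the sum in (2) has bias $O(sm/T)$.

For the variance, let $\xi_j$ be the part of that sum with $t_i\in(j,j+1]$. It is a function of the path on $[j,j+m+1]$. Apply Minkowski's inequality to the successive joins in $(j,j+1]$. Given the past at time $j$, the $L^2$ norm of $\xi_j$ is at most
$$D\sum_{i\ge1}\mathbb P(\mathrm{Poisson}(B_1)\ge i)^{1/2}\le CD.$$
Lemma 1(a) then gives $|\mathrm{Cov}(\xi_j,\xi_{j'})|\le CD^2e^{-c(|j-j'|-m-1)_+}$. At most $s+2$ of the $\xi_j$ are nonzero, so the variance is at most $CsmD^2$. This proves (2). ∎

### 6.2 Proof of Theorem 2

Write $\bar\lambda=\lambda_k^0$. A *pattern* $\omega$ is a finite union of subintervals of $(0,1]$. Placing it at a site $z$ multiplies $\lambda_k^0$ by $1+\alpha$ on $z+\omega$, giving rates $\lambda^{z,\omega}$. The likelihood ratio against $\lambda^0$ is
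$$L_\omega=(1+\alpha)^{N_\omega}e^{-\alpha\bar\lambda D_\omega}.\tag{3}$$
Here $N_\omega$ counts joins from state $k$ during $z+\omega$, and $D_\omega$ is the time spent in state $k$ during $z+\omega$. Put $\phi_z(\omega)=T\theta(\lambda^{z,\omega},\Delta)-T\theta(\lambda^0,\Delta)$.

The next proposition supplies a signed combination of patterns that moves the gradient far more than it moves the data.

**Proposition 2.** *There are constants $\rho,c,C,m_0>0$ such that, for all large $n$, some finitely supported signed measure $\nu$ on patterns has total mass zero and satisfies:*

1. *Its total variation is $\|\nu\|\le e^{Cn^2}$.*
2. *Under $\lambda^0$, the variable $\ell=\int L_\omega\,d\nu$ has $\mathbb E_{z,x}[\ell^2]\le(1+\rho)^n$ for all $x$.*
3. *$\Delta_k^{-1}\int\phi_z\,d\nu\ge c(1+\rho)^n$ whenever $m_0\le z\le T-m_0$.*

Choose $n=\lfloor c'\sqrt{\log T}\rfloor$, with $c'$ small enough that $\|\nu\|\le T^{1/4}$. Let $m=\lceil C\log T\rceil$ with $C$ large. Use the sites $z_i=im$ for $1\le i\le M=\lfloor T/m\rfloor-1$.

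Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition, and let $\eta=\frac14M^{-1/2}(1+\rho)^{-n/2}$. For large $T$ we have $\eta\|\nu\|\le1$. Define two priors on $\mathcal L$ by drawing the patterns $\omega_i$ independently from
$$(1-\eta\|\nu\|/2)\,\delta_\emptyset+\eta\,\nu^\pm .$$

*The data are close.* The two marginal laws of the path have likelihood ratios $\prod_i\bar L_i^\pm$ against $\lambda^0$, where
$$\bar L_i^\pm=1-\eta\|\nu\|/2+\eta\int L_\omega\,d\nu^\pm\ \ge\ 1/2$$
is evaluated at site $z_i$. Each factor has mean one under $\lambda^0$ given the past, and $\bar L_i^+-\bar L_i^-=\eta\ell$. Apply the chain rule, bounding each conditional Kullback–Leibler divergence by the $\chi^2$ divergence. The total is at most $2M\eta^2(1+\rho)^n=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

*The gradients are far apart.* Each interval $[t-m/3,t+m/3]$ meets at most one window $[z_i,z_i+1]$. Apply Lemma 1(b) to the integrand of (1). This gives $|\phi_z|\le C$ and, for every choice of patterns,
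$$T\theta(\lambda,\Delta)=T\theta(\lambda^0,\Delta)+\sum_i\phi_{z_i}(\omega_i)+O(T^2e^{-cm/3}).$$
The remainder is $O(1)$. The sum has variance at most $CM$ under each prior. By part 3, its two means differ by at least $4b$, where $b=c\sqrt M(1+\rho)^{n/2}$. Since $b/\sqrt M\to\infty$, under each prior $T\theta$ lies within $b$ of the corresponding center with probability $1-o(1)$.

Consider the test that picks the center nearer to $T\hat\tau$. Its two error probabilities sum to at least $3/4$. Hence, under one prior, $|\hat\tau-\theta|\ge b/T$ with probability at least $3/8-o(1)$. Finally,
$$b/T\ge c\,(T\log T)^{-1/2}(1+\rho)^{n/2}\ge T^{-1/2}e^{c''\sqrt{\log T}}$$
for some $c''>0$ and all large $T$. ∎

### 6.3 Proof of Theorem 3

We use the classical confounding of heterogeneity with duration dependence (Lancaster, 1979). Let $\lambda$ vanish outside the episodes $[2j,2j+1)$. Every episode starts with an idle server and admits at most one customer. An episode with integrated rate $\Lambda$ contributes $-\Lambda e^{-\Lambda}$ to $TV'(p)$.

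In the first environment, the rate in each episode is constant, equal to $0$ or $1$ according to an independent fair coin. In the second, the rate at time $2j+u$ is $1/(1+e^u)$. In both, episodes are independent, and the probability of no join within time $u\le1$ is $(1+e^{-u})/2$. The data therefore have the same law.

In the first environment, $V'(p)\to-1/(4e)\approx-0.092$ in probability. In the second, $V'(p)=\frac12v\log v\approx-0.130$, where $v=(1+e^{-1})/2$. The gap exceeds $2/60$, and the claim follows. ∎

### 6.4 Proof of Theorem 4

Write $\zeta=\zeta_T$. The path has joining rates $\tilde\lambda_k(t)=\frac12\{\lambda_k(t,p+\zeta)+\lambda_k(t,p-\zeta)\}=\lambda_k(t)+O(\zeta^2)$. Given the path, the $\varepsilon_i$ are independent with means $\zeta\Delta_{k_i}(t_i)+O(\zeta^2)$.

*Variance.* Theorem 1 and Lemma 1(c) give $\|\hat A_{k,l}-A_{k,l}\|_2=o(s)$ uniformly in $k,l$. The same argument with all scores equal to one gives $\|N_{k,l}-\bar N_{k,l}\|_2=o(s)$.

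In every unit interval, whatever the past, a join from state $k$ has probability at least $c$. Thus $\bar N_{k,l}\ge cs$. By Azuma's inequality and a union bound, all $N_{k,l}\ge cs$ with probability tending to one, after decreasing $c$. On this event, since $|A_{k,l}|\le Cs$,
$$\Big|\frac{\hat A_{k,l}^2}{N_{k,l}}-\frac{A_{k,l}^2}{\bar N_{k,l}}\Big|\le\frac Cs\,|\hat A_{k,l}^2-A_{k,l}^2|+C\,|N_{k,l}-\bar N_{k,l}|.$$
The right side has mean $o(s)$, so $\hat\sigma^2-\sigma_T^2\to0$ in probability. Clearly $\sigma_T^2\le C$. Lemma 1(e) gives $A_{0,l}\ge cs$, and hence $\sigma_T^2\ge c$.

*Normality.* For $i\in\mathcal J_{k,l}$, put $\bar w_i=\hat A_{k,l}/N_{k,l}$. Then $\hat\tau=(T\zeta)^{-1}\sum_i\varepsilon_i\bar w_i$ and $\sum_i\bar w_i^2=T\hat\sigma^2$. On the event above, $\max_i\bar w_i^2\le T\hat\sigma^2/(cs)$. Lindeberg's theorem, applied given the path, proves the stated limit with $\mathbb E[\hat\tau\mid X]$ in place of $V'(p)$.

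*Centering.* Let $\bar\Delta_k$ freeze $\Delta_k$ at the start of each window. Since $\mathbb E|\hat A_{k,l}|\le Cs$,
$$\mathbb E[\hat\tau\mid X]=\frac1T\sum_i\bar\Delta_{k_i}(t_i)\hat w_i+O_p\big(\zeta+s\mathcal V_T/T\big).$$
By Theorem 1, the first term is $\theta(\tilde\lambda,\bar\Delta)+O_p(T^{-1/2}e^{C\sqrt{\log T}})$. By Lemma 1(c), $\theta(\tilde\lambda,\bar\Delta)=V'(p)+O(\zeta^2+s\mathcal V_T/T)$. Assumption 2 makes all these errors $o_p(1/(\sqrt T\zeta))$. ∎

## References

- Bodas, S. A., Mandjes, M. and Ravner, L. (2023). Statistical inference for a service system with non-stationary arrivals and unobserved balking. arXiv:2311.16884.
- Brémaud, P. and Vázquez-Abad, F. J. (1992). On the pathwise computation of derivatives with respect to the rate of a point process: the phantom RPA method. *Queueing Systems* 10.
- Cao, X.-R. and Chen, H.-F. (1997). Perturbation realization, potentials, and sensitivity analysis of Markov processes. *IEEE Transactions on Automatic Control* 42.
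- Farias, V. F., Li, A. A., Peng, T. and Zheng, A. (2022). Markovian interference in experiments. arXiv:2206.02371.
- Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.
- Glynn, P. W. (1990). Likelihood ratio gradient estimation for stochastic systems. *Communications of the ACM* 33.
- Glynn, P., Johari, R. and Rasouli, M. (2020). Adaptive experimental design with temporal interference: a maximum likelihood approach. arXiv:2006.05591.
- Hu, Y. and Wager, S. (2022). Switchback experiments under geometric mixing. arXiv:2209.00197.
- Inoue, Y., Ravner, L. and Mandjes, M. (2020). Estimating customer impatience in a service system with unobserved balking. arXiv:2005.03576.
- Johari, R., Peng, T. and Xing, W. (2025). Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308.
- Lai, I. and Wager, S. (2026). Estimating dynamic infinitesimal policy effects under sequential unconfoundedness. arXiv:2604.05639.
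- Lancaster, T. (1979). Econometric methods for the duration of unemployment. *Econometrica* 47.
- Li, S., Johari, R., Kuang, X. and Wager, S. (2023). Experimenting under stochastic congestion. arXiv:2302.12093.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## A Additional Proofs

### A.1 Notation and preliminaries

Let $\Gamma=B_1+\mu+1$. The number $J$ of jumps in an interval of length $a\le1$ is stochastically dominated by a Poisson$(\Gamma a)$ variable. Hence, from any starting state,
$$\mathbb E[4^J;\,J\ge i]\le Ca^i,\qquad i=0,1,2,3.\tag{4}$$

Let $Q(t)$ be the generator and $P(t,t')$ the transition matrix. Tildes refer to a second set of rates $\tilde\lambda$. Duhamel's formula gives
$$\tilde\pi(t)-\pi(t)=\int_0^t\tilde\pi(r)(\tilde Q-Q)(r)P(r,t)\,dr,\qquad \tilde H(t)-H(t)=\int_t^T\tilde P(t,r)(\tilde Q-Q)(r)H(r)\,dr.\tag{5}$$
The $k$-th entry of $(\tilde Q-Q)H$ is $-(\tilde\lambda_k-\lambda_k)w_k/\mu$. Taking $t=0$ in the second identity and differentiating in price yields (1).

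### A.2 Lemmas

**Lemma 1 (Forgetting).** *For rates in $[0,B_1]$, the following hold with constants depending only on $(K,\mu,B_1)$.*

*(a) Any two rows of $P(t,t')$ are within $Ce^{-c(t'-t)}$ in total variation. Consequently $|H_x(t)-H_y(t)|\le C$, and stopping the integrals that define $w_k(t)$ at time $t+r$ changes it by at most $Ce^{-cr}$.*

*(b) Changing the rates outside $[t-r,t+r]$ changes $\pi_k(t)$ and $w_k(t)$ by at most $Ce^{-cr}$.*

*(c) Changing all rates by at most $\kappa$ changes $\pi_k(t)$ and $w_k(t)$ by at most $C\kappa$.*

*(d) For constant positive rates with stationary law $\pi$, the quantities $\pi_k(t)$ and $w_k(t)$ are within $Ce^{-c\min(t,T-t)}$ of $\pi_k$ and $\pi_0S_{k+1}/\pi_{k+1}$.*

*(e) We have $w_0(t)\ge0$ for all $t$, and $w_0(t)\ge c$ for $t\le T-1$.*

*Proof.* From any state, the queue is empty one time unit later with probability at least $e^{-B_1}\mathbb P(\mathrm{Poisson}(\mu)\ge K)$. Doeblin's argument gives (a), and (b) follows.

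For (c), insert (a) into (5). For $\pi$, use that the rows of $\tilde Q-Q$ sum to zero. For $w_k$, subtract rows $k$ and $k+1$, and use $\|(\tilde Q-Q)H\|_\infty\le C\kappa$.

For (d), exponential convergence follows from (a). By the backward equation, the limiting differences of $H$ satisfy $(QH)_x=\pi_0-\mathbf 1\{x=0\}$. Multiply by $\pi_x$ and sum over $x\le k$. Detailed balance gives $\mu\pi_{k+1}(H_k-H_{k+1})=\pi_0S_{k+1}$.

For (e), run copies from states $0$ and $1$ independently until they meet, and together afterwards. Their order is preserved. With probability at least $e^{-2\Gamma}$, neither moves for one time unit. ∎

**Lemma 2 (Steering by reweighting).** *Let $X_t=y+d$ with $y\ge0$ and $d\ge1$, and let $b=t+g$ with $0<g\le1$. Let $r$ be the first join time after $t$, or $b$ if there is none before $b$. There is a function $U\ge0$ of the path on $[t,r]$, not depending on $\lambda$, such that $d\mathbb P^*=U\,d\mathbb P$ is a probability measure for all $0\le\lambda\le B_1$. Under $\mathbb P^*$:*

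*(a) The time $r$ has density at most $B_1$ on $(t,b)$.*

*(b) If $r=b$, then $X_b=y$ and $U\le Cg^{-d}$.*

*(c) If $r<b$, then $d':=X_r-y\ge1$ and $U\,(b-r)^{1-d'}\le Cg^{-d}$.*

*Proof.* Let $j$ be the number of departures in $(t,r)$. Put $U=0$ unless $j\le d$ and all of them precede $t+g/2$. Otherwise, with $0^0=1$, put
$$U=\frac{d!}{(d-j)!}\Big(\frac{2}{\mu g}\Big)^{j}\Big(1-\frac{2(r-t)}g\Big)_+^{d-j}\exp\Big(\mu\int_t^r\mathbf 1\{X_v>0\}\,dv\Big).$$
Multiplying the path density by $U$ leaves its joining factors unchanged. It replaces the service factors by those of $d$ departures at independent uniform times in $(t,t+g/2)$. So $\mathbb P^*$ is the law of that system up to time $r$. This gives (a) and (b), since $U\le Cg^{-j}$.

For (c), we have $d'=d-j+1$. Either $d'=1$, or $j<d$ and hence $b-r\ge g/2$. In both cases $U(b-r)^{1-d'}\le Cg^{-j}g^{j-d}$. ∎

### A.3 Proofs of Propositions

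#### A.3.1 Proof of Proposition 1

Conditioning on whether a jump occurs between two times gives
$$|F(b,y)-F(b',y)|\le\Gamma|b-b'|.\tag{6}$$
Let $C_1\ge\Gamma$ be a constant, determined in Steps 1 and 2, that depends only on $(K,\mu,B_1)$. Set $C_2=5C_1$ and $u_0=(4C_2)^{-2/\beta}$. For $v\in[0,u_0]$, define
$$\Psi(v)=3C_1u_0^{-1/2}\exp\Big\{\frac{2C_2}\beta\big(u_0^{\beta/2}-v^{\beta/2}\big)\Big\}.$$
Then $\Psi\ge1$ is decreasing, $\Psi(0)\le e^{C/\beta}$, and $-v\Psi'(v)/\Psi(v)=C_2v^{\beta/2}\le1/4$. So $\Psi(v)\le(g/v)^{1/4}\Psi(g)$ for $v\le g\le u_0$. Whatever the value of $C_1$, it follows that
$$\int_0^g\Psi(v)^2\,dv\le2g\,\Psi(g)^2.\tag{7}$$

**Claim.** *Let $\delta>0$, $d=x-y\ge1$, and $u=b-t\in(0,u_0]$. There is a statistic $Z_\delta(t,x;b,y)$ of the path on $[t,t_*]$, not depending on $\lambda$, such that*
$$|\mathbb E_{t,x}Z_\delta-F(b,y)|\le\delta,\qquad \mathbb E_{t,x}[Z_\delta^2]^{1/2}\le\delta^{-\beta}u^{(1-d)/2}\,\Psi(u).\tag{8}$$

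The proposition follows from the claim and (6). Take $d=1$, accuracy $\delta/2$, and $u=\min\{u_0,\delta/(2\Gamma)\}$.

If $\delta\ge1$ or $b\ge t_*$, take $Z_\delta=0$. Otherwise we induct on $\lceil\log_2(1/\delta)\rceil$, so we may assume the claim at all accuracies of at least $2\delta$. The recursion below is finite and explicit, which gives measurability.

Let $g_j=2^ju$, and choose $n\ge0$ with $g_n\in(u_0/2,u_0]$. Then
$$F(t+u,y)=F(t+g_n,y)+\sum_{j<n}\big\{F(t+g_j,y)-F(t+2g_j,y)\big\}.\tag{9}$$
We estimate each term from the same path and add the results. For the term at scale $g=g_j$, write
$$b=t+g,\qquad \kappa=\delta g^{-1/2}\ge2\delta,\qquad G=\kappa^{-\beta}\Psi(g).$$
If $b\ge t_*$, the term is zero and we estimate it by zero. Otherwise take $U$ and $r$ from Lemma 2. We will use that $\mathbb E[(UW)^2]=\mathbb E^*[UW^2]$ for any $W$, and that $\mathbb P^*$ and $\mathbb P$ have the same dynamics after time $r$.

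**Step 1: the first term of (9).** Use
$$U\big(\mathbf 1\{r=b\}R_b+\mathbf 1\{r<b\}Z_\kappa(r,X_r;b,y)\big).$$
Its bias is at most $\kappa\,\mathbb P^*(r<b)\le\Gamma g\kappa$. By Lemma 2(a) and (c), the induction hypothesis and (7),
$$\mathbb E^*\big[U\,Z_\kappa(r,X_r;b,y)^2;\ r<b\big]\le Cg^{-d}\kappa^{-2\beta}\int_0^g\Psi(v)^2\,dv\le Cg^{1-d}G^2.\tag{10}$$
Together with Lemma 2(b), this bounds the $L^2$ norm by $C_1g^{(1-d)/2}(g^{-1/2}+G)$.

**Step 2: a difference in (9).** Let $b'=(t+2g)\wedge t_*$, so the target is $F(b,y)-F(b',y)$. If $\kappa\ge1$, use zero; by (6) the bias is at most $\Gamma g\kappa$. Suppose now that $\kappa<1$, so $G\ge1$.

First consider a path started at $(b,y)$. Let $r'$ be its first jump time, and let $\mu_y=\mu\mathbf 1\{y>0\}$. Define
$$Y=R_b-e^{\mu_y(b'-b)}\mathbf 1\{r'\ge b'\}\,R_{b'}-e^{\mu_y(r'-b)}\mathbf 1\{r'<b',\,X_{r'}=y+1\}\,Z_\kappa(r',y+1;b',y).$$
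Let $\Lambda=\int_b^{b'}\lambda_y\le\Gamma g$. The multipliers of $R_{b'}$ and $Z_\kappa$ have means $e^{-\Lambda}$ and $1-e^{-\Lambda}$, which sum to one. Hence $Y$ estimates the target with bias at most $\Gamma g\kappa$.

If $r'\ge b'$, then $|Y|\le Cg$. Also, $r'$ has density at most $\Gamma$. So (8) with $d=1$, together with (7), gives $\mathbb E_{b,y}[Y^2]\le CgG^2$.

For the path started at $(t,x)$, use
$$U\Big(\mathbf 1\{r=b\}\,Y+\mathbf 1\{r<b\}\big\{Z_\kappa(r,X_r;b,y)-Z_\kappa(r,X_r;b',y)\big\}\Big).$$
Both recursive calls are allowed, because $b'-r\le2g\le u_0$. The bias is at most $3\Gamma g\kappa$. The bound in (8) decreases in $u$, so (10) also holds for the call with target time $b'$. The event $r=b$ contributes at most $Cg^{-d}\cdot gG^2$ to the second moment. Thus the $L^2$ norm is at most $C_1g^{(1-d)/2}G$.

Steps 1 and 2 used only (7), monotonicity of $\Psi$, and $\Psi\ge1$. So the choice of $C_1$ is not circular.

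**Step 3: summing over scales.** The total bias is at most
$$3\Gamma\delta\sum_jg_j^{1/2}\le12\,\Gamma\sqrt{u_0}\ \delta\le\delta.$$
Since $G=\delta^{-\beta}g^{\beta/2}\Psi(g)$ and $g_j\ge u$, the total $L^2$ norm is at most
$$\delta^{-\beta}u^{(1-d)/2}\Big\{C_1\sqrt{2/u_0}+C_1\sum_{j=0}^ng_j^{\beta/2}\Psi(g_j)\Big\}.\tag{11}$$
The first term in braces is at most $\Psi(u)/2$. For $j\ge1$,
$$\Psi(g_{j-1})-\Psi(g_j)=\int_{g_j/2}^{g_j}C_2v^{\beta/2}\Psi(v)\,\frac{dv}v\ \ge\ \frac{C_2}2\,g_j^{\beta/2}\Psi(g_j),$$
because $2^{-1/4}\log2>1/2$. These terms therefore sum to at most $2\Psi(u)/C_2$. The term $j=0$ is at most $\Psi(u)/(4C_2)$. The braces in (11) are thus at most $(\frac12+\frac9{20})\Psi(u)$, which proves (8). ∎

#### A.3.2 Proof of Proposition 2

All expectations are under $\lambda^0$. Constants do not depend on $n$ or on $\rho\in(0,1)$, which we choose small below.

The construction multiplies two kinds of factors. The first kind almost removes the possibility of being in state $k$ at a given instant. The second kind amplifies the consequences of being in state $k$ at that instant. The data barely reflect the amplification. A change in price, however, upsets the first cancellation and exposes it.

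**Step 1: the measure.** Let $h=4^{-n}$. For each $t\in\{z,z+h,z+2h,\dots\}\cap[z,z+\frac12)$, define
$$I_0=(t,t+h],\qquad I_j=(t+2^{j-1}h,\ t+2^jh],\quad 1\le j\le n.$$
Let $a_j=|I_j|$, and let $L_j,N_j,D_j$ be the quantities in (3) for the time interval $I_j$. Put
$$Y_j=1+\gamma_j(L_j-1),\qquad\gamma_0=\frac1{1-e^{-\alpha\bar\lambda h}},\qquad\gamma_j=-\frac{\rho}{\alpha\bar\lambda a_j}\quad(j\ge1),$$
$$W_t=\prod_{j=0}^nY_j,\qquad \ell=h\sum_t(W_t-1).$$
Likelihood ratios on disjoint intervals multiply. Expanding $W_t$ therefore writes it as a combination of the $L_\omega$. The coefficients sum to one, and their absolute values sum to at most $(C/h)^{n+1}$. Since $1=L_\emptyset$, this defines $\nu$ with total mass zero and proves part 1.

**Step 2: the amplifying factors.** Fix $j\ge1$. Let $x$ and $x'$ be the states at the start and end of $I_j$, and write $\mathbb E_x$ for expectation given $x$.

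If $N_j=0$, then $1\le Y_j\le1+\rho$. Otherwise $|Y_j-1|\le C\rho2^{N_j}/a_j$. The event $N_j\ge1$ requires one jump, a further jump if $x\ne k$, and a further jump if $x'=k$. Also $\mathbb E_xY_j=1$. For small $\rho$ and large $n$, (4) now gives
$$\mathbb E_x[Y_j^2]\le\begin{cases}1+C_3\rho^2/a_j,&x=k,\\ 1+C_3\rho^2,&x\ne k,\end{cases}\qquad\quad \mathbb E_x[Y_j^2;\,x'=k]\le\begin{cases}3/2,&x=k,\\ C_3a_j,&x\ne k.\end{cases}$$
Here $3/2$ bounds $(1+\rho)^2+C(\rho^2+a_j^2)$.

Define $\Phi_j(x)=1+4C_3\rho^2a_j^{-1}\mathbf 1\{x=k\}$, with $a_{n+1}=2a_n$. Since $a_{j+1}=2a_j$, checking the two cases gives
$$\mathbb E_x[Y_j^2\,\Phi_{j+1}(x')]\le(1+C_4\rho^2)\,\Phi_j(x),\qquad C_4=C_3+2C_3^2.$$
Fix $\rho$ small enough for the bounds above and for $C_4\rho\le1/2$. Write $\mathcal E=(1+\rho/2)^{n/2}$. Iterating, we obtain for the state $x$ at the start of $I_1$,
$$\mathbb E_x\Big[\prod_{j\ge1}Y_j^2\Big]\le C\mathcal E^2\big(1+h^{-1}\mathbf 1\{x=k\}\big).\tag{12}$$

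**Step 3: proof of part 2.** Now let $x'$ be the state at the end of $I_0$. If $N_0=0$, then $0\le Y_0\le1$, and $Y_0=0$ when the queue stays at $k$ throughout $I_0$. If $N_0\ge1$, then $|Y_0|\le C2^{N_0}/h$. From any starting state, (4) yields
$$\mathbb E[Y_0^2;\,N_0=0,\,x'=k]\le Ch,\qquad \mathbb E[Y_0^2;\,N_0\ge1]\le C/h,\qquad \mathbb E[Y_0^2;\,N_0\ge1,\,x'=k]\le C,$$
$$\mathbb E|Y_0|\le C,\qquad \mathbb E[|Y_0|;\,x'=k]\le Ch.\tag{13}$$
Combining the first line with (12),
$$\mathbb E[W_t^2;\,N_0=0]\le C\mathcal E^2,\qquad \mathbb E[W_t^2;\,N_0\ge1]\le C\mathcal E^2/h.$$

There are $1/(2h)$ values of $t$. By Minkowski's inequality, $h\sum_tW_t\mathbf 1\{N_0=0\}$ has $L^2$ norm at most $C\mathcal E$.

For the remaining part, let $J$ count all jumps in $[z,z+1]$. The intervals $I_0$ for different $t$ are disjoint, so at most $J$ of them have $N_0\ge1$. By Cauchy–Schwarz,
$$\Big(h\sum_tW_t\mathbf 1\{N_0\ge1\}\Big)^2\le J\,h^2\sum_tW_t^2\,\mathbf 1\{N_0\ge1\}.$$
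The expectation of the left side on $\{J\le n^3\}$ is therefore at most $Cn^3\mathcal E^2$. On $\{J>n^3\}$, use $|W_t|\le e^{Cn^2}2^J$ and the Poisson tail bound $\mathbb E[4^J;J>n^3]\le Ce^{-n^3}$. Altogether,
$$\mathbb E_{z,x}[\ell^2]\le Cn^3\mathcal E^2\le(1+\rho)^n$$
for large $n$.

**Step 4: differentiating in price.** Multiply every rate $\lambda_x$ by $e^{q\Delta_x}$, holding $\nu$ fixed. A superscript $q$ marks the resulting quantities, and a dot denotes the derivative at $q=0$. In (3), $\bar\lambda$ becomes $\bar\lambda e^{q\Delta_k}$, while the coefficients $\gamma_j$ do not change. By (1),
$$\int\phi_z\,d\nu=-\mu\,\frac d{dq}\,\mathbb E^q[\ell^q\,T_0]\,\Big|_{q=0}.$$
Because $\nu$ has mass zero, $\ell^q$ has mean zero given the past at time $z$. Hence
$$\mathbb E^q[\ell^qT_0]=\sum_x\pi^q_x(z)\,\mathbb E^q_{z,x}[\ell^q\,\Xi^q],\qquad \Xi^q=\int_z^{z+1}\mathbf 1\{X_r=0\}\,dr+H^q_{X_{z+1}}(z+1)-H^q_0(z+1).$$
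By Lemma 1(a) and (c), $\Xi$, $\dot\Xi$ and $\dot\pi$ are bounded. The score in $q$ of the path on $[z,z+1]$ is at most $C(1+J)$ in absolute value. Part 2 and Cauchy–Schwarz therefore give
$$\int\phi_z\,d\nu=-\mu h\sum_t\sum_{j=0}^n\mathbb E\Big[\dot Y_j\prod_{i\ne j}Y_i\ \Xi\Big]+O\big((1+\rho)^{n/2}\big).\tag{14}$$
Here $\dot Y_j=-\Delta_k\gamma_j\alpha\bar\lambda D_jL_j$. Thus $|\dot Y_j|\le C2^{N_j}$, and $\dot Y_j=0$ unless the queue visits $k$ during $I_j$.

For $j\ge1$, these facts and (4) give $\mathbb E_x[\dot Y_j^2\Phi_{j+1}(x')]\le C\Phi_j(x)$, in the notation of Step 2. So (12) still holds, with a larger constant, when one factor is differentiated. Condition at the end of $I_0$, and apply Cauchy–Schwarz and (13). Each expectation in (14) with $j\ge1$ is then $O(\mathcal E)$, so these terms total $O(n\mathcal E)$.

**Step 5: the main term.** It remains to treat $j=0$. By (4) and (12), paths with a jump in $I_0$ contribute $O(h\cdot h^{-1/2}\mathcal E)$. Paths that stay in a state other than $k$ contribute zero. The queue stays at $k$ throughout $I_0$ with probability $\pi_k(t)(1+O(h))$, and then $\dot Y_0=-\Delta_k(1+O(h))$.

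Condition on this last event and on the path up to $t+h$. Let $t'=t+2^{-n}$ be the end of $I_n$. The mean of $\Xi$ given the path up to $t'$ is the sum of three parts:

- The idle time in $[z,t+h]$. It contributes $O(1)$, since $\prod_{j\ge1}Y_j$ has conditional mean one.
- The idle time in $(t+h,t']$. By (12) it contributes $O(2^{-n}h^{-1/2}\mathcal E)=O(\mathcal E)$.
- The term $\chi(X_{t'})$, where $\chi(x)=H_x(t')-H_0(z+1)$ is bounded.

The third part contributes $e_k^\top\mathbf M_1\cdots\mathbf M_n\,\chi$, where $e_k$ is a coordinate vector and $\mathbf M_j(x,y)=\mathbb E_x[Y_j;\,x'=y]$.

Let $\Pi=e_k(e_k-e_{k+1})^\top$, which is a projection. Multiplying $\lambda_k^0$ by $1+\alpha$ changes the generator from $Q$ to $Q-\alpha\bar\lambda\Pi$. Hence
$$\mathbf M_j=e^{a_jQ}+\gamma_j\big(e^{a_j(Q-\alpha\bar\lambda\Pi)}-e^{a_jQ}\big)=\mathrm{Id}+\rho\,\Pi+O(a_j).$$
In a basis that diagonalizes $\Pi$, the matrix $\mathrm{Id}+\rho\Pi$ has norm $1+\rho$. Since $\sum_ja_j\le2^{-n}$,
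$$\mathbf M_1\cdots\mathbf M_n=\mathrm{Id}+\big((1+\rho)^n-1\big)\Pi+O\big(2^{-n}(1+\rho)^n\big).$$
Finally, $e_k^\top\Pi\chi=w_k(t')/\mu$. Substituting into (14) gives, uniformly in $z$,
$$\int\phi_z\,d\nu=\Delta_k(1+\rho)^n\Big\{h\sum_t\pi_k(t)\,w_k(t+2^{-n})+o(1)\Big\}.$$
By Lemma 1(d), $\pi_k$ and $w_k$ are bounded below by a positive constant on $[z,z+1]$ when $m_0\le z\le T-m_0$ and $m_0$ is large. Since $h\sum_t1=1/2$, this proves part 3. ∎
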